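# A Tight Trade-off between Population and Communication in Privacy-Preserving Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ memoryless agents that learn the best of $M$ options by exchanging $\varepsilon$-locally private reports of their latest adoptions. Each agent receives $k$ reports per round. The guarantee of Tao et al. for average regret $\delta$ needs both $N$ and $k$ to be exponential in $1/\delta^2$. We determine the population $N^*$ beyond which regret $\delta$ is attainable in $\mathrm{poly}(\ln M/\delta)$ rounds, optimizing over the perturbing, sampling and adopting rules. If $\varepsilon^2k$ lies anywhere between a polylogarithm and $M^{2-\Omega(1)}$, then $\ln N^*=\Theta(\ln^2M/\delta^2)$. Once $\varepsilon^2k$ reaches the order $M^2\ln M/\delta^4$, $N^*$ is polynomial. Without privacy, $O(\ln(1/\delta))$ reports and a polynomial population suffice. The lower bound shows that a private population quickly forgets almost all of its past, whatever rules it follows. The matching algorithm stores rewards far below the noise level and amplifies only the name of the winner.

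## 1 Introduction

A group that repeatedly chooses among options of unknown quality can learn even when none of its members remembers anything. Celis, Krafft and Vishnoi [2] showed this for agents that sample an option by popularity and adopt it according to its latest reward. The popularities act as the memory of the group.

Tao et al. [1] asked whether such learning survives when the adoptions are private and the network is arbitrary. Their dynamics has four stages per round:

- **Perturbing**: an agent turns its adoption into a token that satisfies $\varepsilon$-*Local Differential Privacy* (LDP).
- **Disseminating**: random walks deliver tokens of nearly uniform origin to every agent.
- **Sampling**: the agent picks an option from the tokens it has received.
- **Adopting**: the agent observes the reward of that option and adopts it or abstains.

They prove regret $O(\delta)$ when the population and the number of tokens per agent both exceed $M^{\Theta(1/\delta^2)}$. They conclude that additional agents can pay for privacy, and they leave the optimal trade-off open. In their analysis, however, the number of tokens grows with the population. This raises the following questions. *Is it the population or the communication that pays for privacy? Is an exponential requirement real, or would better rules remove it?*

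We answer them for protocols with arbitrary rules. Let $N^*$ be the population beyond which regret $\delta$ can be reached in $\mathrm{poly}(\ln M/\delta)$ rounds with $k$ tokens per agent.

| Setting | Required population |
|---|---|
| $\mathrm{polylog}\,M\le\varepsilon^2k\le M^{2-\Omega(1)}$ | $N^*=\exp\big(\Theta(\ln^2M/\delta^2)\big)$ |
| $\varepsilon^2k\gtrsim M^2\ln M/\delta^4$ | polynomial |
| $\varepsilon^2k\lesssim M^2/\ln M$, rules that treat all options alike | $N^*=\infty$ |
| no privacy, $k\gtrsim\ln(1/\delta)$ | polynomial |

Thus agents can replace communication, but only in superpolynomial numbers. Raising the communication from polylogarithmic to $M^{1.99}$ changes only the constant in the exponent.

The intuition for the exponent is as follows. Fast learning requires keeping evidence on most options for about $\ln M/\delta^2$ rounds. With subquadratic communication, most of this evidence shrinks by a factor $M^{-\Omega(1)}$ per round. It is lost once it falls below the resolution $N^{-1/2}$ of the population. The main work is to prove this for arbitrary nonlinear rules, which may use the popularities as a general analog memory.

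Sec. 2 reviews related work, and Sec. 3 gives the model and our tools. Sec. 4 presents the algorithms, Sec. 5 states and proves the results, and Sec. 6 concludes.

## 2 Related Work

### 2.1 Social Learning

The analysis in [2] couples a finite population with multiplicative weights and needs $M^{\Theta(1/\delta^2)}$ agents. Su, Zubeldia and Lynch [3] study bounded-memory learning on graphs. Lazarsfeld and Alistarh [4] obtain low regret for stationary rewards from one message per round, without an exponential population. None of these protocols is private.

For the spreading of one bit, there are lower bounds and nearly matching protocols under noisy sampling [5], [6], and lower bounds for memoryless agents with constant sample size [7]. Makur, Mossel and Polyanskiy [8] study when one bit survives in layers of randomly wired noisy gates, a structure close to ours. Jackson, Malladi and McAdams [9] show that a learner needs exponentially many long noisy relay chains. In our setting one bit is easy to keep, and the issue is how much information can be kept at once.

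### 2.2 Privacy Preservation in Machine Learning

The statistical cost of LDP is studied in [10], [11]. Private bandit algorithms such as [12], [13] protect rewards and let the learners keep statistics. To our knowledge, no lower bound was known for the dynamics of [1], where the entire memory passes through the privacy mechanism in every round.

We borrow several ideas. The hard instance is Shamir's hide-and-seek problem [14]. His bounds do not apply directly, because a population can hold far more than $M$ bits. Simulating local randomizers by rejection sampling comes from [10]. Bounding information by a Gaussian width is in the spirit of Eldan [15]. We also use correlated sampling [16], geometric perturbations as in [17], majority amplification as in [6], [8], and the fixed-share potential argument [18].

## 3 Motivations, Models and Preliminaries

### 3.1 Motivations

In the examples of [1], clinicians compare treatments and investors compare products without disclosing their own choices. The operator of such a system can recruit more participants or let each participant read more reports. To choose between the two, it needs the exchange rate between them.

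### 3.2 System Model

Let $\mathcal M=\{1,\dots,M\}$ and $\mathcal M_0=\mathcal M\cup\{0\}$. The rewards $\Phi^r_j\sim\mathsf{Bernoulli}(\eta_j)$ are independent over options $j$ and rounds $r$, and common to all agents. The adoption of agent $i$ is $X_i^r\in\mathcal M_0$, where $0$ means abstention. Initially each agent independently abstains with probability $1/2$ and otherwise holds a uniform option.

**Definition 3.1.** In a *$k$-token protocol*, every agent does the following in round $r$, using its own independent coins.

1. It publishes one token $Y_i^r\sim\mathcal F_r(\cdot\mid X_i^{r-1})$ from a finite alphabet, where $\mathcal F_r(y\mid x)\le e^\varepsilon\mathcal F_r(y\mid x')$ for all $y$ and all $x,x'\in\mathcal M$.
2. It receives, without identities, the tokens of $k$ agents drawn uniformly with replacement.
3. It samples an option $j$ by an arbitrary randomized rule applied to these tokens.
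4. It adopts $j$ with a probability in $[1/4,3/4]$ that may depend on the tokens, on $j$ and on $\Phi_j^r$. Otherwise it abstains.

All agents use the same rules. The rules may depend on $r$, on all parameters except $\eta$, and on a public random seed independent of the rewards.

Stage 2 idealizes the nearly uniform dissemination of [1], and the range in Stage 4 contains the adoption probabilities allowed there. Nothing is required of $\mathcal F_r(\cdot\mid0)$, so the silent abstainers of [1] are covered by a blank token. Our own algorithms hide abstention as well.

### 3.3 Social Learning Dynamics

Let $Q_j^r$ be the fraction of the adopters in round $r$ who hold $j$, with $Q^r$ uniform if there are none. As in [1], [2],
$$\mathsf{Regret}_N(R)=\max_j\eta_j-\frac1R\sum_{r=1}^R\sum_{j=1}^M\mathbb E\big[Q_j^{r-1}\Phi_j^r\big].$$

**Definition 3.2.** Given $M,k,\varepsilon,\delta,R$, let $N^*$ be the least $N_0$ such that, for every $N\ge N_0$, some $k$-token protocol has $\mathsf{Regret}_N(R)\le\delta$ for all $\eta$.

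Let $\mathcal D$ be the set of distributions on $\mathcal M_0$, and let $\mathcal P=\{p\in\mathcal D:1/4\le p_0\le3/4\}$. For a fixed seed, round and reward vector, Stages 3 and 4 define a map $f$ from $k$-tuples of tokens to $\mathcal P$. Given the published tokens, the agents adopt independently with the common law
$$p^r=N^{-k}\sum_{I\in\{1,\dots,N\}^k}f(Y_I^r)\in\mathcal P.\tag{1}$$
For the mechanism $\mathcal F$ of the round in question, write
$$P_p=\sum_xp_x\mathcal F(\cdot\mid x),\qquad G(p)=\mathbb E_{y\sim P_p^{\otimes k}}f(y).$$
Given $p^{r-1}$, the tokens of round $r$ are i.i.d. with law $P_{p^{r-1}}$. Hence $(p^r)$ is a Markov chain driven by the rewards.

Put $\bar p_j=p_j/(1-p_0)$. Given $p^r$ and that somebody adopts, $Q^r$ has mean $\bar p^r$. Replacing $Q$ by $\bar p$ therefore changes the regret by at most $(3/4)^N$.

### 3.4 Preliminaries

Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences. The vectors $Z,Z'$ are fresh standard Gaussians, and information is measured in nats. Besides the Chernoff, Hoeffding and Pinsker inequalities, we use the following facts.

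**Theorem 3.1** (Bounded differences [19]). If a function $h$ of $N$ independent variables changes by at most $b$ when one variable changes, then $\mathrm{Var}\,h\le Nb^2/4$ and $\mathbb P[|h-\mathbb Eh|>t]\le2e^{-2t^2/(Nb^2)}$.

**Theorem 3.2** (U-statistics [20]). The average of a square-integrable function $h$ over all ordered $k$-tuples of distinct members of an i.i.d. sample of size $N$ has variance at most $(k/N)\mathrm{Var}\,h$.

**Theorem 3.3** (Matrix Chernoff bound [21]). Let $X_t$ be independent positive semidefinite $d\times d$ matrices with $\|X_t\|\le1$ and $\sum_t\mathbb EX_t\preceq I$. Then $\mathbb P[\|\sum_tX_t\|\ge u]\le de^{-u}$ for $u\ge e^2$.

**Theorem 3.4** (I-MMSE [22]). For a bounded random vector $\theta$ and $Y_s=\sqrt s\,\theta+Z$,
$$I(\theta;Y_T)=\tfrac12\int_0^T\mathbb E\big\|\theta-\mathbb E[\theta\mid Y_s]\big\|_2^2\,ds.$$

**Theorem 3.5** (Gaussian entropy decay [23]). For bounded $h\ge0$ and $\varrho\in[0,1]$, let $U_\varrho h(z)=\mathbb Eh(\varrho z+\sqrt{1-\varrho^2}Z')$. Then $\mathrm{Ent}(U_\varrho h)\le\varrho^2\,\mathrm{Ent}(h)$, where $\mathrm{Ent}(h)=\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh$ under the standard Gaussian measure.

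## 4 Algorithm

Our main algorithm, *Store-and-Amplify*, uses very few tokens. Let $M=2^m$ and identify the options with $\{\pm1\}^m$. Set
$$\alpha=\frac{\delta}{11},\qquad\kappa=\tanh\frac\varepsilon2,\qquad\bar e=\Big\lceil\frac{\ln(M/\alpha)}{\alpha}\Big\rceil,\qquad R_1=\Big\lceil\frac{\bar e}\alpha\Big\rceil,$$
$$d_{\min}=(2M)^{-\bar e-1}\Big(\frac{\kappa}{8M^2}\Big)^{R_1},\qquad R_2=\Big\lceil\log_2\frac M{d_{\min}}\Big\rceil+1.$$
Time is divided into epochs of $R_0=\lceil(1+R_1+R_2)/\alpha\rceil$ rounds. An epoch has one *seeding* round, then $R_1$ *storing* rounds, and then *amplifying* rounds. The public seed consists of independent integers $e_j\ge0$ with $\mathbb P[e_j\ge t]=(1-\alpha)^t$.

### 4.1 Stage 1: Perturbing

For $v\in[-1,1]$, let $\mathsf{RR}(v)$ be a random sign with mean $\kappa v$. An agent with adoption $X$ publishes:

- in a seeding round, a constant;
- in a storing round, $\big(J,\mathsf{RR}(\mathbf 1[X=J]-\frac1{2M})\big)$, with $J$ uniform in $\mathcal M$;
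- in an amplifying round, $(b,\mathsf{RR}(X_b))$, with $b$ uniform in $\{1,\dots,m\}$ and $X_b=0$ for an abstainer.

### 4.2 Stage 2: Disseminating

Each agent uses $k=\lceil256\,m\kappa^{-2}\ln(2m/\alpha)\rceil$ tokens and ignores any others.

### 4.3 Stage 3: Sampling

In a seeding round the agent samples a uniform option. In a storing round it reads its first token $(J,s)$ and samples $J$. In an amplifying round it sets bit $b$ of its option to the majority sign among the tokens with index $b$, breaking ties by a fair coin.

### 4.4 Stage 4: Adopting

The agent adopts its sampled option $j$ with probability:

- $(1+u_j)/2$ in a seeding round, where $u_j=(2M)^{\min(e_j,\bar e)-\bar e-1}$;
- $\frac12+\frac s4(2M)^{\Phi_j^r-1}$ in a storing round;
- $1/2$ in an amplifying round.

### 4.5 An Algorithm for Quadratic Communication

*Smoothed Imitation* is a small modification of the algorithm of [1]. Set $\alpha=\delta/10$ and $\tau=\alpha^2/(12M)$. Every agent, including an abstainer, publishes its adoption vector in $\{0,1\}^M$ with each bit flipped independently with probability $1/(e^{\varepsilon/2}+1)$.

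An agent uses $k=\lceil\ln(2M/\alpha^2)/(2\tau^2\tanh^2(\varepsilon/4))\rceil$ tokens. With $\Lambda_j$ the mean of their $j$-th bits, it computes
$$\hat p_j=\frac{\Lambda_j-1/(e^{\varepsilon/2}+1)}{\tanh(\varepsilon/4)}.$$
It samples $j$ with probability proportional to $\max(\hat p_j,0)+2\tau$, and adopts it with probability $(1+\alpha\Phi_j^r)/2$.

## 5 Analysis

We discuss communication in Sec. 5.1, prove the regret bounds in Sec. 5.2, and verify privacy in Sec. 5.3.

### 5.1 Communication Complexity

In each round, an agent running Store-and-Amplify receives $O(\varepsilon^{-2}\ln M\ln(\ln M/\delta))$ tokens of $O(\ln M)$ bits. An agent running Smoothed Imitation receives $O(M^2\ln(M/\delta)/(\varepsilon^2\delta^4))$ tokens of $M$ bits. Neither count depends on $N$. On a connected non-bipartite graph, Stage 2 can be approximated to any accuracy by the Metropolis–Hastings walks of [1]. Our theorems concern exact uniform sampling.

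### 5.2 Convergence

#### 5.2.1 Main Results

Fix $a\in(0,1/2]$ and put $c=a^2/2000$. "Large $M$" means larger than a constant depending only on $a$.

**Theorem 5.1** (Trade-off). *Let $M$ be a large power of two, $\varepsilon\in[1/M,1]$, $\delta\in[M^{-c},1/4]$ and $C\ln^2M/\delta^3\le R\le M^{a/5}$.*

*(a) If $C\ln M\ln(\ln M/\delta)\le\varepsilon^2k\le M^{2-2a}$, then*
$$c\,\frac{\ln^2M}{\delta^2}\le\ln N^*\le C\,\frac{\ln^2M}{\delta^2}.$$
*(b) If $\varepsilon^2k\ge CM^2\ln M/\delta^4$, then $N^*\le M^C$.*

This follows from the next three theorems.

**Theorem 5.2** (Lower bound). *Let $M$ be large, $\varepsilon\in[1/M,1]$, $\delta\in[M^{-c},1/4]$ and $N\le\exp(c\ln^2M/\delta^2)$. Suppose that either*

*(i) $\varepsilon k\le M^{1/2-a}$, or*

*(ii) $\varepsilon^2k\le M^{2-2a}$ and $N\ge k^4M$.*

*Then for every $k$-token protocol and every $R\le M^{a/5}$ there is an $\eta$ with $\mathsf{Regret}_N(R)>\delta$.*

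**Theorem 5.3.** *Let $M$ be a power of two, $\varepsilon\in[1/M,1]$, $\delta\in[1/M,1/4]$ and $N\ge\exp(C\ln^2M/\delta^2)$. Store-and-Amplify has regret at most $\delta$ for all $\eta$ and all $R\ge C\ln^2M/\delta^3$.*

**Theorem 5.4.** *Let $M\ge2$, $\varepsilon\le1$, $\delta\le1/4$ and $N\ge(M/(\varepsilon\delta))^C$. Smoothed Imitation has regret at most $\delta$ for all $\eta$ and all $R\ge C\ln(M/\delta)/\delta^2$.*

For the lower bound in Theorem 5.1, apply case (ii) with $N=\lfloor\exp(c\ln^2M/\delta^2)\rfloor$. This $N$ exceeds $M^{17}\ge k^4M$.

Store-and-Amplify relies on the binary names of the options, and some such asymmetry is necessary. Let $q(p)$ be the law of the option sampled from tokens with law $P_p^{\otimes k}$. Call a protocol *symmetric* if, for every round and seed, $q$ commutes with permutations of the options. The rules of [1] are symmetric.

**Theorem 5.5.** *Let $M\ge2$, $\varepsilon\le1$ and $\varepsilon^2k\le M^2/(C\ln M)$. For $\eta=(1,0,\dots,0)$ and all $N,R$, every symmetric $k$-token protocol has*
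$$\mathsf{Regret}_N(R)\ge1-\frac{12}M-2MR\,e^{-N/(8k^2M^2)}.$$

**Remark 5.1.** For fixed $\delta$, these theorems locate the strongest privacy compatible with a polynomial $N^*$ at $\varepsilon=M^{1\pm o(1)}/\sqrt k$. For symmetric rules they locate it within a factor $O(\ln M)$. Below that point, symmetric rules fail for a time exponential in $N$, so recruiting more agents cannot rescue them.

#### 5.2.2 Two Basic Estimates

**Lemma 5.1.** *Condition on $p^{r-1}=p$ and on $\Phi^r$. For $x\in\mathcal M_0$ and $\xi\ge2k^2/N$,*
$$\mathbb E|p_x^r-G_x(p)|\le\frac{2k}{\sqrt N},\qquad\mathbb P\big[|p_x^r-G_x(p)|>\xi\big]\le2e^{-N\xi^2/(2k^2)}.$$

*Proof.* At most a fraction $k^2/(2N)$ of the tuples in (1) repeat an index. Hence $|\mathbb Ep^r_x-G_x(p)|\le\min(1,k^2/(2N))$. One token changes $p_x^r$ by at most $k/N$. Apply Theorem 3.1. ∎

For a mechanism $\mathcal F$, let $P_*=\frac12(\mathcal F(\cdot\mid0)+\mathcal F(\cdot\mid1))$. By LDP, its support contains every possible token. On this support put $\varphi_x=\mathcal F(\cdot\mid x)/P_*$ and $\psi_x=\varphi_x-\varphi_1$. Then $\varphi_0+\varphi_1=2$, and $e^{-\varepsilon}\varphi_1\le\varphi_j\le e^\varepsilon\varphi_1$ for $j\in\mathcal M$. Hence, for $\varepsilon\le1$ and $p\in\mathcal P$,
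$$|\psi_0|\le2,\qquad|\psi_j|\le4\varepsilon,\qquad h_p:=\frac{P_p}{P_*}=\varphi_1+\langle\psi,p\rangle\in\Big[\frac1{2e},\frac{3e}2\Big]\subset\Big[\frac16,\frac{25}6\Big].\tag{2}$$

#### 5.2.3 Detailed Proof of Theorem 5.2

We build an observer who follows the chain through noisy Gaussian measurements. A measurement reveals little when the state is already known approximately (Lemma 5.3), yet it predicts the next state more accurately (Lemmas 5.4 and 5.5). After a few rounds the observer can simulate the whole population, although it has learned little about the starting state (Lemma 5.6).

Assume the hypotheses of Theorem 5.2 and fix the public seed. Put $L=\ln(NMk/\varepsilon)$. For large $M$ we have $3\le L\le M^{3c}$. Below, $\mathbf e_x$ denotes a coordinate vector of $\mathbb R^{\mathcal M_0}$.

**Lemma 5.2** (Gaussian simulation). *For every mechanism and every $n\le e^L$, there are an invertible matrix $A$ and a Markov kernel $\mathsf K$ with the following properties, where $B_n=C\varepsilon L\sqrt{n+M+L}$.*

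- *$\|A\mathbf e_j\|_2\le B_n$ for $j\in\mathcal M$, and $\|A\mathbf e_0\|_2\le B_n/\varepsilon$.*
- *For every $p\in\mathcal P$, the law of $\mathsf K(Ap+Z)$ is within total variation $e^{-L}$ of $P_p^{\otimes n}$.*

*Proof.* Let $n'=80\lceil n+L\rceil\le e^{3L}$ and $\sigma^2=1/(360L)$. Define
$$D=\mathrm{diag}(8,32\varepsilon^2M,\dots,32\varepsilon^2M),\qquad H=n'\,\mathbb E_{P_*}[\psi\psi^\top]+D,\qquad A=\frac{(4LH)^{1/2}}\sigma.$$
Since $\|A\mathbf e_x\|_2^2=1440L^2H_{xx}$, the column bounds follow from (2).

The kernel draws independent proposals $y_1,\dots,y_{n'}\sim P_*$. Let $\Psi$ have rows $\psi(y_t)^\top$. By (2), $\psi^\top H^{-1}\psi\le\psi^\top D^{-1}\psi\le1$. Apply Theorem 3.3 to the matrices $H^{-1/2}\psi(y_t)\psi(y_t)^\top H^{-1/2}$. Except with probability $(M+1)e^{-4L}\le e^{-2L}$, it gives $\Psi^\top\Psi\preceq4LH$, that is, $\|\Psi A^{-1}\|\le\sigma$.

On this event the kernel computes
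$$\Psi A^{-1}(Ap+Z)+(\sigma^2I-\Psi A^{-2}\Psi^\top)^{1/2}Z'.$$
Given the proposals, this vector has law $\mathcal N(\Psi p,\sigma^2I)$. Adding $\varphi_1(y_t)$ to its $t$-th coordinate gives $h_p(y_t)+\sigma z_t$, with independent standard normal $z_t$.

The kernel accepts $y_t$ with probability $(h_p(y_t)+\sigma z_t)/5$, clipped to $[0,1]$. It returns the first $n$ accepted proposals, or an arbitrary output if a step fails. By (2), averaging over $z_t$ gives an acceptance probability that differs from $h_p(y_t)/5$ by at most
$$\mathbb E(\sigma|z_t|-1/6)_+\le e^{-1/(72\sigma^2)}=e^{-5L}.$$
Replacing all these probabilities by $h_p(y_t)/5$ therefore costs at most $e^{-2L}$ in total variation.

After the replacement, each proposal is accepted with probability $1/5$, and the accepted ones are i.i.d. with law $P_p$. Fewer than $n$ are accepted with probability at most $e^{-n'/40}\le e^{-2L}$. The total error is at most $3e^{-2L}\le e^{-L}$. ∎

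For such a matrix $A$, a *measurement of $p$ with precision $T$* is
$$W=\big([p_0],\ \sqrt T\,Ap+Z\big),$$
where $[p_0]$ is $p_0$ rounded down to a multiple of $e^{-2L}$.

**Lemma 5.3** (Cost of a measurement). *Let $p\in\mathcal P$ be random, and let $\mathsf S$ be side information. Suppose that some $\hat p=\hat p(\mathsf S)\in\mathcal D$ satisfies $\mathbb E\|p-\hat p\|_1\le\rho$, where $\rho\ge e^{-L}$. Then*
$$I(p;W\mid\mathsf S)\le3L+10B_n\,\rho\sqrt{LT}.$$

*Proof.* The first component of $W$ has entropy at most $3L$. Put $\mathsf S'=(\mathsf S,[p_0])$. Let $v$ be $p-\hat p$ with its coordinate $0$ replaced by $p_0-[p_0]$. Put $\theta=Av$ and $u=\sum_x|v_x|\,\|A\mathbf e_x\|_2$. Since $e^{-2L}/\varepsilon\le e^{-L}$, we have $\mathbb Eu\le2B_n\rho$ and $u\le3B_n$.

Given $\mathsf S'$, the second component of $W$ is a known shift of $Y_T$, where $Y_s=\sqrt s\,\theta+Z$. Let $\hat\theta$ and $\hat u$ be the conditional means of $\theta$ and $u$ given $(\mathsf S',Y_s)$. The error $\theta-\hat\theta$ is orthogonal to $Y_s$ and to $\hat\theta$, and $\mathbb E\langle\theta,Z\rangle=0$. Therefore
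$$\sqrt s\,\mathbb E\|\theta-\hat\theta\|_2^2=\mathbb E\langle\hat\theta,Z\rangle\le\mathbb E[\hat u\,\zeta],\qquad\zeta=\max_x\frac{|\langle A\mathbf e_x,Z\rangle|}{\|A\mathbf e_x\|_2}.$$
The variable $\zeta$ is a maximum of $M+1$ absolute standard normals. So $\mathbb E(\zeta-2\sqrt L)_+\le(M+1)e^{-2L}\le2\rho$, and
$$\mathbb E[\hat u\,\zeta]\le2\sqrt L\cdot2B_n\rho+3B_n\cdot2\rho\le10B_n\rho\sqrt L.$$
Apply Theorem 3.4 conditionally on $\mathsf S'$, and use $\frac12\int_0^Ts^{-1/2}ds=\sqrt T$. ∎

The next lemma holds for every rule $f$. Its error depends only logarithmically on the number of options.

**Lemma 5.4** (Prediction). *Take $A$ from Lemma 5.2 with $n=k$, and let $T\ge1$. There is a function $\widehat G$ such that, for all $p\in\mathcal P$,*
$$\mathbb E\|\widehat G(W)-G(p)\|_1\le\sqrt{\frac{2\ln(M+1)}T}+2e^{-L}.$$

*Proof.* Put $g(w)=\mathbb Ef(\mathsf K(w))$ and $\widetilde G=\mathbb Eg(Ap+Z)$. Lemma 5.2 gives $\|\widetilde G-G(p)\|_1\le2e^{-L}$. With $w$ the second component of $W$, define
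$$\widehat G(W)=\mathbb E_{Z'}\,g\big(w/\sqrt T+\sqrt{1-1/T}\,Z'\big).$$
This definition does not involve $p$. As a function of the noise $Z$ in $W$, the coordinate $\widehat G_x$ equals $U_{1/\sqrt T}$ applied to $g_x(Ap+\cdot)$. By Theorem 3.5,
$$\mathbb E\,\mathrm{KL}(\widehat G\,\|\,\widetilde G)=\sum_x\mathrm{Ent}(\widehat G_x)\le\frac1T\sum_x\mathrm{Ent}\big(g_x(Ap+\cdot)\big)\le\frac{\ln(M+1)}T.$$
The last step uses $g_x\le1$, which bounds the sum by the Shannon entropy of $\widetilde G$. Pinsker's and Jensen's inequalities finish the proof. ∎

The actual next state differs from $G(p)$ because all agents read from the same $N$ tokens. This fluctuation can also be predicted.

**Lemma 5.5** (Common noise). *Let $N\ge k$. There are a random variable $\omega$ and a map $V$ such that $V(\omega,p)$ has the law of the state following $p$, for every $p\in\mathcal D$. Moreover, $\Xi(\omega,p)=V(\omega,p)-G(p)$ satisfies*
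$$\mathbb E\|\Xi(\omega,p)-\Xi(\omega,p')\|_1\le\frac{2k^2}N+2k\sqrt{\frac{M\|p-p'\|_1}N}.$$

*Proof.* Let $\omega_1,\dots,\omega_N$ be independent sequences of i.i.d. uniform pairs $(y,t)$, where $y$ is a token and $t\in[0,1]$. Token $i$ is the first $y$ in $\omega_i$ with $t\le P_p(y)$. It has law $P_p$, and it differs under $p$ and $p'$ with probability at most $\|P_p-P_{p'}\|_1\le\|p-p'\|_1$. Define $V$ by (1).

Averaging only over tuples of distinct indices changes $V$ by at most $k^2/N$ in $\ell_1$, and makes its mean $G(p)$. After this change, $\Xi(\omega,p)-\Xi(\omega,p')$ is a centered vector-valued U-statistic in the $\omega_i$. Its kernel, before centering, has mean squared Euclidean norm at most $2k\|p-p'\|_1$. By Theorem 3.2, the variances of its $M+1$ coordinates sum to at most $2k^2\|p-p'\|_1/N$. Apply Cauchy–Schwarz. ∎

Put $\lambda=M^{-a/8}$ and $\ell=\lceil\ln N/\ln(1/\lambda)\rceil+1$.

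**Lemma 5.6** (Forgetting). *Fix $t$ and the rewards of rounds $t+1,\dots,t+\ell$. There are Markov kernels $p\mapsto\mathsf S\mapsto p'$ such that:*

- *for every $p\in\mathcal P$, the law of $p'$ is within total variation $1/M$ of the law of $p^{t+\ell}$ given $p^t=p$;*
- *$I(p;\mathsf S)\le M^{1-a/2}$ for every distribution of $p$ on $\mathcal P$.*

*Proof.* Put $\rho_s=2\lambda^s$ and $\rho_*=1024k^2M/(\lambda^2N)$. Let $s_*$ be the first $s\ge0$ with $\rho_s<\rho_*$. Then $s_*\le\ell-1$, and $\rho_s\ge1/N\ge e^{-L}$ for $s\le s_*$. If $s_*>0$, then $N\ge k$.

Realize the first $s_*$ steps of the chain as $\pi_0=p$ and $\pi_{s+1}=V(\omega^{s+1},\pi_s)$, with independent $\omega^s$. At each step, $V,G,\Xi,A$ refer to the appropriate round. We construct transcripts $\mathsf S_s$ and estimates $\hat\pi_s(\mathsf S_s)\in\mathcal D$ with
$$\mathbb E\|\pi_s-\hat\pi_s\|_1\le\rho_s.\tag{3}$$
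The empty transcript and any fixed estimate satisfy (3) for $s=0$.

For $s<s_*$, let $W_s$ measure $\pi_s$ with $n=k$ and precision $T_s=128\ln(M+1)/\rho_{s+1}^2$. Set $\mathsf S_{s+1}=(\mathsf S_s,W_s,\omega^{s+1})$. Let $\hat\pi_{s+1}$ be an $\ell_1$-nearest point of $\mathcal D$ to
$$\widehat G(W_s)+\Xi(\omega^{s+1},\hat\pi_s).$$
The projection at most doubles the error. By Lemmas 5.4 and 5.5 and Jensen's inequality,
$$\mathbb E\|\pi_{s+1}-\hat\pi_{s+1}\|_1\le2\Big(\frac{\rho_{s+1}}8+\frac{4k^2}N+2k\sqrt{\frac{M\rho_s}N}\Big).$$
Since $\rho_s\ge\rho_*$, the last two terms in the bracket are at most $\rho_{s+1}/256$ and $\rho_{s+1}/16$. This proves (3) for $s+1$.

The variable $\omega^{s+1}$ is independent of $(p,\mathsf S_s,W_s)$. Data processing and Lemma 5.3 therefore give
$$I(p;\mathsf S_{s+1}\mid\mathsf S_s)\le I(\pi_s;W_s\mid\mathsf S_s)\le3L+CB_kL/\lambda.$$

Finally, let $W_*$ measure $\pi_{s_*}$ with $n=N$ and $T=1$, and put $\mathsf S=(\mathsf S_{s_*},W_*)$. This adds information at most $3L+10B_N\sqrt L\min(2,\rho_*)$. From $W_*$, Lemma 5.2 generates all $N$ tokens of round $t+s_*+1$ within total variation $e^{-L}\le1/M$. Compute the next state by (1) and run the chain on to round $t+\ell$. This defines $p'$.

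We have $\ell\le L+2$ for large $M$. Summing the costs gives
$$I(p;\mathsf S)\le\frac{CL^4}{\lambda^2}\Big(1+\varepsilon\sqrt{k+M}+\varepsilon\min\Big\{\sqrt N,\frac{k^2M}{\sqrt N}\Big\}\Big).$$
The minimum is always at most $k\sqrt M$, and in case (ii) it is at most $\sqrt M$. In both cases the bracket is at most $4M^{1-a}$. Hence $I(p;\mathsf S)\le CM^{12c+a/4+1-a}\le M^{1-a/2}$ for large $M$. ∎

*Proof of Theorem 5.2.* In instance $j$, option $j$ has mean $\frac12+2\delta$ and all others have mean $\frac12$. In the *null instance*, with expectation $\mathbb E_0$, all means are $\frac12$. Over at most $\ell$ rounds, the likelihood ratio of instance $j$ to the null instance has second moment at most $(1+16\delta^2)^\ell\le\Gamma^2$, where
$$\Gamma=e^{8\delta^2\ell}\le e\,M^{64c/a}=e\,M^{0.032a}.\tag{4}$$
Here we used the upper bound on $N$.

Fix $r<R$. For $0\le t\le r$, let $m_j(t)$ be the mean of $Q_j^r$ when rounds $1,\dots,t$ follow the null instance and later rounds follow instance $j$. Put $t_0=\max(r-\ell,0)$.

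*Recent rewards.* Cauchy–Schwarz gives $m_j(t_0)\le\Gamma\sqrt{\mathbb E_0Q_j^r}$. Since $\sum_jQ_j^r=1$,
$$\frac1M\sum_jm_j(t_0)\le\frac\Gamma{\sqrt M}.\tag{5}$$

*Older rewards.* Let $1\le t\le t_0$ and $\mathsf C=(p^{t-1},\Phi^{t+1},\dots,\Phi^{t+\ell})$. Consider the laws of $p^{t+\ell}$ given $(\mathsf C,\Phi_j^t=1)$ and given $(\mathsf C,\Phi_j^t=0)$, with the other coordinates of $\Phi^t$ fair. Let $D_j(\mathsf C)$ be their total variation distance.

The experiments defining $m_j(t-1)$ and $m_j(t)$ differ only in the bias of $\Phi_j^t$. In both, $\mathsf C$ is independent of $\Phi^t$ and has the same law, and the evolution after round $t+\ell$ is the same. Also, $p^{t-1}$ has its null law, so passing to $\mathbb E_0$ changes the measure on only $\ell$ rounds. Thus
$$|m_j(t-1)-m_j(t)|\le2\delta\,\mathbb ED_j(\mathsf C)\le2\delta\,\Gamma\sqrt{\mathbb E_0D_j(\mathsf C)^2}.\tag{6}$$

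Fix $\mathsf C$, draw $\Phi^t$ uniformly, and apply Lemma 5.6 to the resulting $p^t$. The coordinates of $\Phi^t$ are independent, so
$$\sum_jI(\Phi_j^t;\mathsf S)\le I(\Phi^t;\mathsf S)\le I(p^t;\mathsf S)\le M^{1-a/2}.$$
By Pinsker's inequality and Lemma 5.6, $D_j(\mathsf C)\le\sqrt{2I(\Phi_j^t;\mathsf S)}+2/M$. Hence $\frac1M\sum_jD_j(\mathsf C)^2\le9M^{-a/2}$ for every $\mathsf C$.

Average (6) over $j$, sum over $t$, and add (5). By (4) and $R\le M^{a/5}$,
$$\frac1M\sum_jm_j(0)\le\Gamma\big(M^{-1/2}+2RM^{-a/4}\big)\le9M^{-0.018a}<\frac12$$
for large $M$. This holds for every $r<R$ and every seed. After averaging over both, some instance $j$ has $\frac1R\sum_{r<R}\mathbb EQ_j^r<\frac12$. Its regret exceeds $2\delta\cdot\frac12=\delta$. ∎

**Remark 5.2.** The proof allows $f$ to depend arbitrarily on $\Phi^r$. Theorem 5.2 therefore holds even if every agent sees the current rewards of all options.

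#### 5.2.4 Detailed Proof of Theorem 5.3

Since $\kappa\ge1/(3M)$ and $\delta\ge1/M$, we have $R_1=O(\ln M/\delta^2)$. Both $\ln(1/d_{\min})$ and $R_2$ are $O(\ln^2M/\delta^2)$, and $R_0=O(\ln^2M/\delta^3)$. Fix an epoch, and let $S_j$ be the total reward of option $j$ in its storing rounds.

*A unique good winner.* Given the rewards and the other $e_{j'}$, the geometric law gives
$$\mathbb P[j\text{ alone maximizes }S_j+e_j]\ge(1-\alpha)\,\mathbb P[j\text{ maximizes }S_j+e_j].$$
Summing over $j$ shows that there is a unique maximizer $j^*$ with probability at least $1-\alpha$. Each of the following events also has probability at least $1-\alpha$:

- $e_j\le\bar e$ for all $j$, by a union bound;
- $|S_j-R_1\eta_j|\le\alpha R_1$ for all $j$, by Hoeffding's inequality;
- $|p_j^r-G_j(p^{r-1})|\le\xi:=d_{\min}/(16M^2)$ for all $j$ and all rounds of the epoch, by Lemma 5.1 and the bound on $N$.

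Assume all four events. Then $\eta_{j^*}\ge\max_j\eta_j-2\alpha-\bar e/R_1\ge\max_j\eta_j-3\alpha$.

*Storing.* Write $p_j=(1+d_j)/(2M)$. After the seeding round, $d_j=u_j$. In a storing round $\mathbb E[s\mid J=j]=\kappa d_j/(2M)$, so $G$ acts by
$$d_j\longmapsto\frac\kappa{4M}(2M)^{\Phi_j^r-1}d_j.$$
Without sampling errors, the final values $d_j^*$ would be proportional to $(2M)^{S_j+e_j}$ and at least $d_{\min}$. In particular, $\sum_{j\ne j^*}d_j^*\le d_{j^*}^*/2$. Each round at least halves the previous error in $d_j$ and adds at most $2M\xi$. So the actual values satisfy $|d_j-d_j^*|\le4M\xi$.

For each bit $b$, define $z_b=\sum_{j\in\mathcal M}p_j\,j_b\,j_b^*$. The uniform part of $p$ cancels in this sum. At the end of the storing rounds,
$$z_b\ge\frac1{2M}\Big(\frac{d_{\min}}2-4M^2\xi\Big)=\frac{d_{\min}}{8M}.$$

*Amplifying.* Let $\mu_n(x)$ be the mean of the majority of $n$ independent signs of mean $x\in[0,1]$, with fair tie-breaking. We have $\mu_0=0$ and $\mu_{2i}=\mu_{2i-1}$, and $\mu_{2i+1}'$ is a positive multiple of $(1-x^2)^i$. So $\mu_n$ is nondecreasing and concave, with $\mu_n(0)=0$. Hoeffding's inequality gives $\mu_n(x)\ge1-2e^{-nx^2/2}$.

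In an amplifying round, $G$ maps $z_b$ to $\Upsilon(z_b)$, where $\Upsilon(z)=\frac12\mathbb E\mu_n(\kappa z)$ and $n\sim\mathrm{Bin}(k,1/m)$. By the choice of $k$,
$$\Upsilon(1/8)\ge\frac12-\mathbb Ee^{-n\kappa^2/128}\ge\frac12-e^{-k\kappa^2/(256m)}\ge\frac12-\frac\alpha{2m}\ge\frac38.$$
Concavity gives $\Upsilon(z)\ge3z$ on $[0,1/8]$.

The sampling error in $z_b$ is at most $M\xi\le\min\{d_{\min}/(8M),\alpha/(2m)\}$ per round. So $z_b$ at least doubles until it reaches $1/8$. From the following round on, it is at least $\frac12-\frac\alpha m$. This takes at most $R_2$ rounds.

In these rounds $p_0=\frac12$, so the options that disagree with $j^*$ in bit $b$ then have mass $(\frac12-z_b)/2\le\alpha/(2m)$. Hence $\bar p_{j^*}\ge1-\alpha$ for the rest of the epoch.

*Regret.* For $R\ge R_0$, at most $2\alpha R$ of the states $p^0,\dots,p^{R-1}$ are initial or precede round $1+R_1+R_2$ of their epoch. Every other state has expected regret at most $8\alpha$. Of this, $4\alpha$ comes from the failure events, $3\alpha$ from the quality of $j^*$, and $\alpha$ from the other options. The total is at most $10\alpha+(3/4)^N\le\delta$. ∎

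#### 5.2.5 Detailed Proof of Theorem 5.4

Condition on $p^{r-1}=p$ and $\Phi^r=\Phi$. For i.i.d. tokens, Hoeffding's inequality gives $|\hat p_j-p_j|\le\tau$ for all $j$ with probability at least $1-\alpha^2$. On this event the weight of $j$ is at least $p_j+\tau$. The total weight is at most $1-p_0+3M\tau\le(1-p_0)(1+\alpha^2)$. Thus $q=q(p)$ satisfies
$$q_j\ge(1-2\alpha^2)(\bar p_j+\tau)\qquad\text{for all }j.\tag{7}$$
In particular, $\langle q,\Phi\rangle\le\langle\bar p,\Phi\rangle+2\alpha^2$.

Normalizing $G(p)$ over the options gives
$$\bar G_j=\frac{q_j(1+\alpha\Phi_j)}{1+\alpha\langle q,\Phi\rangle}.$$
Also, $|\bar p_j^r-\bar G_j|\le4|p_j^r-G_j|+4|p_0^r-G_0|$. By Lemma 5.1, its mean is at most $16k/\sqrt N\le\alpha^2\tau$. The function $x\mapsto\ln(x+\tau)$ is $(1/\tau)$-Lipschitz on $[0,1]$, so
$$\mathbb E\ln(\bar p_j^r+\tau)\ge\ln\bar G_j-\alpha^2\ge\ln(\bar p_j+\tau)+\alpha\big(\Phi_j-\langle\bar p,\Phi\rangle\big)-5\alpha^2.$$
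The second step uses (7), $\ln(1-2\alpha^2)\ge-3\alpha^2$, and $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$.

Take $j$ to be a best option and sum over the rounds. The potential stays in $[\ln\tau,\ln2]$. Hence
$$\mathsf{Regret}_N(R)\le\frac{\ln(2/\tau)}{\alpha R}+5\alpha+(3/4)^N\le\delta$$
whenever $R\ge\ln(2/\tau)/\alpha^2$. ∎

**Remark 5.3.** Without privacy, let a token be the adoption itself. An agent explores uniformly with probability $M\tau$. Otherwise it copies the first adopter among its tokens, and explores if there is none. This satisfies (7) once $(3/4)^k\le\alpha^2$. The same proof then gives regret $\delta$ with $k=O(\ln(1/\delta))$ and $N=\mathrm{poly}(M/\delta)$. The barrier in Theorem 5.2 is therefore caused by privacy.

#### 5.2.6 Detailed Proof of Theorem 5.5

The claim is trivial if $N<4k^2M$, so assume otherwise. Suppose that $p\in\mathcal P$ has $p_j\le3/M$ for all $j\in\mathcal M$, as $p^0$ does. Let $p'$ be $p$ with options $j$ and $l$ exchanged. By (2),
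$$\Big|\frac{P_p}{P_{p'}}-1\Big|=\frac{|p_j-p_l|\,|\psi_j-\psi_l|}{h_{p'}}\le v:=\frac{144\varepsilon}M.$$
The hypothesis gives $kv^2\le1/(64\ln M)$.

Under $P_p^{\otimes k}$, the log-likelihood ratio against $P_{p'}^{\otimes k}$ is a sum of $k$ independent terms in $[-2v,2v]$. Each has mean at most $v^2$. By Hoeffding's inequality, the sum exceeds $\ln2$ with probability at most $M^{-2}$. Using symmetry,
$$q_j(p)\le2q_j(p')+M^{-2}=2q_l(p)+M^{-2}.$$
Averaging over $l$ gives $q_j(p)\le3/M$, and so $G_j(p)\le9/(4M)$.

By Lemma 5.1 with $\xi=1/(2M)$, the next state again has $p_j\le3/M$ for all $j$, except with probability $2Me^{-N/(8k^2M^2)}$. While this holds, $\bar p_1\le12/M$. A union bound over the rounds completes the proof. ∎

### 5.3 Privacy Preservation

**Theorem 5.6.** *In each round, both algorithms are $\varepsilon$-LDP on all of $\mathcal M_0$, even against an observer of every token.*

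*Proof.* Each agent publishes one token per round. In Store-and-Amplify, the index is independent of the adoption. Each sign has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$, and the ratio of these bounds is $e^\varepsilon$. In Smoothed Imitation, two adoption vectors differ in at most two bits, and each bit contributes a factor of at most $e^{\varepsilon/2}$. ∎

As in [1], this guarantee is per round.

## 6 Conclusion and Future Work

Fast private social learning is governed by the size of $\varepsilon^2k$ relative to $M^2$. Above that scale, a polynomial population suffices. Throughout the range from polylogarithmic to $M^{2-\Omega(1)}$, the threshold population is $\exp(\Theta(\ln^2M/\delta^2))$, even under the best perturbing, sampling and adopting rules. Store-and-Amplify serves to show that this bound is tight and is not meant for deployment.

Two parameter ranges remain open. One is the window between $\varepsilon^2k=M^{2-\Omega(1)}$ and $M^2\ln M/\delta^4$. The other concerns small populations. When $\varepsilon k\le M^{1/2-a}$, Theorem 5.2 excludes every population up to $\exp(c\ln^2M/\delta^2)$. For larger $k$ it excludes those with at least $k^4M$ agents, which determines $N^*$ but does not rule out success by a smaller group.

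Our lower bounds also use two features of the paradigm: an agent does not consult its own past, and tokens are disseminated uniformly. It would be interesting to find the least private memory that removes the barrier.
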